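# A Few Notes Determine the Symphony: Minimax-Optimal Learning of the Additive Influence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the additive influence model of Wu, Li, Liu, Li and Cucuringu, each of $d$ entities responds to a weighted sum of non-linear signals from all entities. The weights form a Gaussian, inverse multi-quadratic or inner product kernel matrix $K$ on unknown latent positions. Given $n\ge d$ observations at noise level $\sigma=O(\sqrt d)$, their main result estimates $K$ with normalized squared error $\tilde O(d^{-4/19})$.

We give a polynomial-time algorithm with error $O(1/n)$. More generally, we show that the minimax error for learning $K$ from the responses is of order $\min\{1,(1+\sigma^2/d+\sigma^4/d^3)/n\}$, for every sample size and noise level and with no logarithmic factor. No spectral estimator attains this rate. With scalar features and moderate noise, we also obtain the optimal rates for learning $K$ and the non-linearity together.

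## 1 Introduction

We study how accurately the interactions among many entities, such as stocks or social network accounts, can be learned from their joint history. Wu et al. (2023) model the response of entity $i$ in round $t$ as

$$y_{t,i}=\sum_{j\le d}\kappa(z_i,z_j)\,g(x_{t,j})+\xi_{t,i}.\tag{1}$$

Here $z_i$ is a latent position, $x_{t,j}$ is a feature, and $g$ is unknown. They observe that $K=[\kappa(z_i,z_j)]$ can be learned without $g$, because the responses have covariance $K^2+\sigma^2I$. Two obstacles stand between this observation and an optimal estimator.

**1. Square roots amplify error.** A small perturbation of $K^2$ can cause a much larger one in $K$ along directions with small eigenvalues.

**2. Truncation introduces bias.** Gaussian and inverse multi-quadratic (IMQ) matrices have full rank. A truncated estimator must keep more and more eigenvectors, and pays for each.

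**Existing techniques: spectral truncation.** Wu et al. cut the spectrum at a gap of size $\delta$. For $n\ge d$ and $\sigma=O(\sqrt d)$, their main proposition states that

$$d^{-2}\|\hat K-K\|_F^2=O(\epsilon^2/\delta^3+\delta^{4/5}),\qquad \epsilon\asymp\log^3d/\sqrt d .$$

The best $\delta$ gives $\tilde O(d^{-4/19})$, a bound that does not decrease with $n$.

**Our approach & contributions.** We prove that a *constant* number of leading eigenpairs determines the whole kernel matrix, with Lipschitz stability. We estimate these and compute the rest from the latent geometry.

- From the responses alone, we learn $K$ at the minimax rate for all $n$ and $\sigma$ (Props. 4.1 and 5.1). Under the hypotheses of Wu et al., this rate is $1/n$.
- Using the features, we reduce the error to $\sigma^2/(nd)$ and learn $g$ with squared error $(\sigma^2/(nd^2))^{2/3}$. Both rates are optimal (Props. 4.2 and 5.1).
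- We show that no rule for thresholding or shrinking sample eigenvalues reaches the optimal rate (Prop. 5.2).

## 2 Related work and comparison

The closest work is Wu et al. (2023), and we know of no later improvement for their model. General tools include sharp covariance concentration (Koltchinskii and Lounici 2017), singular value thresholding (Chatterjee 2015) and optimal eigenvalue shrinkage (Donoho, Gavish and Johnstone 2018). In the related graphon problem, Xu (2018) shows that thresholding comes within logarithmic factors of the parametric rate for analytic kernels. Applied to our responses, these methods are rotation equivariant, so Prop. 5.2 covers them.

*Geometric methods.* Our rounding step inverts the kernel entrywise and applies classical multidimensional scaling (Torgerson 1952). Li and Wu (2022) use this combination when the covariance is itself a kernel matrix of known form. Alternating between measured data and a structural constraint goes back at least to Gerchberg (1974). Hegde, Indyk and Schmidt (2015) analyze such iterations with approximate projections.

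**Remark.** *(i) New ingredients.* Our iteration converges because of two facts. The unknown kernel parameters are stably identifiable (Lemma B.5). Also, the difference of two nearby kernel matrices cannot hide in the unmeasured part of the spectrum (Lemma B.7). *(ii) Borrowed ingredients.* Lemma B.7 uses the universality of radial kernels (Micchelli, Xu and Zhang 2006). Our learner for $g$ refits residuals on fresh samples, as in multilevel Monte Carlo approximation (Krieg 2019). The lower bounds use standard reductions (Tsybakov 2009).

## 3 Problem definition

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|$ for Euclidean and $L^2$ norms. Scalar functions act entrywise on vectors and matrices. The matrices $X,Y,Z$ have rows $x_t,y_t,z_i$, and $J=I-\mathbf 1\mathbf 1^\top/d$. We fix an integer $\Lambda\ge30$ that bounds the model constants. Unless stated otherwise, $C,c>0$ depend only on $\Lambda$.

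**The estimation problem.** We observe $n$ rounds of (1). Put $M=K/d$, $\tau=\sigma/d$, $s_t=g(x_t)$ and $w_t=y_t/d$. Then

$$w_t=Ms_t+\tau\zeta_t,\qquad \zeta_t\sim N(0,I_d).$$

The *loss* of $\hat K=d\hat M$ is $d^{-2}\|\hat K-K\|_F^2=\|\hat M-M\|_F^2$.

**Model assumptions.**

- *(A.1)* The $z_i$ are i.i.d. in $\mathbb R^r$, with $r\le\Lambda$, $\|z_i\|\le\Lambda$ and density at most $\Lambda$.
- *(A.2)* The kernel is the inner product or a *radial* kernel $\kappa_\beta(z,z')=f_\beta(\|z-z'\|^2)$. Here $\beta=(a,b)\in\mathcal B=[1/\Lambda,\Lambda]\times[0,\Lambda]$ and $f_\beta(\rho)=a(1+b\rho)^{-1/b}$, read as $ae^{-\rho}$ when $b=0$.
- *(A.3)* The $x_{t,i}$ are i.i.d., $\mathbb Eg=0$, $\mathbb Eg^2=1$ and $|g|\le\Lambda$.
- *(A.4)* The $\xi_{t,i}$ are i.i.d. $N(0,\sigma^2)$. Positions, features and noise are independent.

App. A explains why these cover the setting of Wu et al.

## 4 Our algorithms

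Sec. 4.1 learns $K$ from the responses, and Sec. 4.2 brings in the features. The proofs are in Apps. B and C.

### 4.1 Learning vector representation optimally

Suppose we know $MP$ for an orthogonal projection $P$, and let $Q=I-P$. By symmetry, only the block $QMQ$ is missing. We fill it with our current guess, round the result to a kernel matrix, and repeat. This works if

- *(R1)* $MP$ can be estimated at the optimal rate,
- *(R2)* rounding increases the error by at most a constant factor, and
- *(R3)* only a small fraction of a rounded matrix's error lies in the missing block.

We show that a projection of large constant rank meets all three requirements.

A *type* is a family (inner product or radial) together with a dimension $r'\le\Lambda$. We list the inner product types first, and order each family by increasing dimension. A *candidate* of a given type is a matrix $[\kappa'(z_i',z_j')]/d$, where $\kappa'$ is in the family, $z_i'\in\mathbb R^{r'}$ and $\|z_i'\|\le2\Lambda$. Let $\mathcal I=[\Lambda^{-1}e^{-16\Lambda^2},\Lambda]$ and $k_*=\lceil\log_2n\rceil+1$. The constants $\gamma_1,\lambda>0$ are fixed in App. B.

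**Algorithm 1.**

*Round$(A)$, for a given type.*

1. Replace $A$ by $(A+A^\top)/2$.
2. For an inner product type, let $Z'Z'^\top$ be a nearest positive semidefinite matrix of rank at most $r'$ to $dA$. Project the rows of $Z'$ onto the ball of radius $2\Lambda$, and return the resulting candidate.
3. For a radial type, clip the entries of $dA$ to $\mathcal I$. For each $\beta'$ in a $1/n$-net of $\mathcal B$, apply $f_{\beta'}^{-1}$ to obtain $\tilde D$, and extract $Z'$ from $-\frac12J\tilde DJ$ as in line 2. Among the candidates given by these pairs $(\beta',Z')$, return the closest to $A$.

*Complete$(P,B)$, where $B$ estimates $MP$.*

1. Set $Q=I-P$ and $A=B+B^\top Q$.
2. Select the first type with $\|\mathrm{Round}(A)-A\|_F\le\gamma_1/2$, or any type if there is none.
3. From $M_0=0$, iterate $M_{k+1}=\mathrm{Round}(A+QM_kQ)$. Return $M_{k_*}$.

*Estimate-K$(Y)$.*

1. Compute the eigenpairs $(\hat\lambda_j,v_j)$ of $\hat\Sigma=\frac1n\sum_tw_tw_t^\top$.
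2. Retain those with $\hat\lambda_j-\operatorname{tr}\hat\Sigma/d\ge\lambda^2$. Summing over them, set $P=\sum_jv_jv_j^\top$ and $B(\nu)=\sum_j\sqrt{(\hat\lambda_j-\nu)_+}\,v_jv_j^\top$.
3. From $\hat M_0=0$, iterate $\nu_k=(\operatorname{tr}\hat\Sigma-\|\hat M_k\|_F^2)/d$ and $\hat M_{k+1}=\mathrm{Complete}(P,B(\nu_k))$. Return $\hat K=d\hat M_{k_*}$.

**Proposition 4.1.** *Assume (A.1)–(A.4). For all $n,d\ge1$, $\sigma\ge0$ and $u\ge1$, with probability at least $1-e^{-u}-Ce^{-cd}$, Estimate-K satisfies*

$$\frac1{d^2}\|\hat K-K\|_F^2\le C\Big(\psi+\frac un\Big),\qquad \psi=\frac1n\Big(1+\frac{\sigma^2}{d}+\frac{\sigma^4}{d^3}\Big).$$

We add three remarks. *(i)* The algorithm needs $\Lambda$, but not $g$, $\sigma$, $r$, the kernel family or its parameters. It uses $O(n^2\log^2n)$ eigendecompositions. *(ii)* When $\psi+u/n\le c$, the proof shows that the selected type is correct. Lemma B.5 then gives the same bound for $\|\hat\beta-\beta\|^2$ and, up to an isometry, for $\frac1d\sum_i\|\hat z_i-z_i\|^2$. *(iii)* The constants, including $\gamma_1$ and $\lambda$, come partly from compactness arguments and are not explicit.

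### 4.2 Learning $g(\cdot)$

The first term of $\psi$ comes from the randomness of the signals. An estimate of $g$ lets us subtract most of that randomness. We add one assumption:

- *(A.5)* The features are uniform on $[0,1]$, and $g$ is $\Lambda$-Lipschitz.

App. C defines a procedure $\mathrm{Link}(\tilde M,\ell)$ that fits $g$ by a step function with $O(\ell)$ bins, given an estimate $\tilde M$ of $M$. Each step below uses a fresh batch of $n'=\lfloor n/4\rfloor$ rounds.

*Step 1. Pilot matrix.* Run Estimate-K. Keep its projection $P$ and its estimate $\tilde M$ of $M$.

*Step 2. Pilot function.* Set $\tilde g=\mathrm{Link}(\tilde M,\lceil\sqrt n\rceil)$.

*Step 3. Residual correction.* Set $\hat M=\mathrm{Complete}(P,B)$, where

$$B=\tilde MP+\frac1{n'}\sum_t\big(w_t-\tilde M\tilde g(x_t)\big)\tilde g(x_t)^\top P.\tag{2}$$

*Step 4. Final function.* Set $\hat g=\mathrm{Link}(\hat M,\lceil(n/\tau^2)^{1/3}\rceil)$. Only this step needs to know $\sigma$.

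**Proposition 4.2.** *Assume (A.1)–(A.5), $n\ge d\ge C$ and $d/n\le\sigma^2\le\Lambda d$. With probability at least $0.9$,*

$$\frac1{d^2}\|\hat K-K\|_F^2\le C\frac{\sigma^2}{nd},\qquad \|\hat g-g\|^2\le C\Big(\frac{\sigma^2}{nd^2}\Big)^{2/3}.$$

Averaging $\hat g$ over $m$ equal bins gives uniform error at most $C/m+\sqrt m\,\|\hat g-g\|$. For $m\asymp(nd)^{2/9}$ this is $O((nd)^{-2/9})$. The uniform bound of Wu et al., which also allows vector features, is at best $\tilde O(d^{-2/19})$.

## 5 Evaluation

We evaluate our algorithms against lower bounds, which are proved in App. D. We report no experiments.

**Comparison with all estimators.**

**Proposition 5.1.** *Let $d\ge C$. Each of the following events has probability at least $1/4$.*

1. *For any estimator based on $Y$, the loss is at least $c\min\{1,\psi\}$ under some model satisfying (A.1)–(A.5).*
2. *For any estimator based on $(X,Y)$, the loss is at least $c\min\{1,\sigma^2/(nd)\}$. This holds for every $\kappa$ and $g$, even if they are known, with $z_i$ uniform on $[0,1]^r$.*
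3. *In the range of Prop. 4.2, any estimator of $g$ has squared error at least $c(\sigma^2/(nd^2))^{2/3}$ for some $g$ satisfying (A.3) and (A.5), even if $K$ is known.*

The table lists the resulting minimax squared errors at confidence $0.9$.

| Task | Wu et al. | This paper |
|---|---|---|
| $K$ from $Y$, with $n\ge d$ and $\sigma=O(\sqrt d)$ | $\tilde O(d^{-4/19})$ | $\Theta(1/n)$ |
| $K$ from $Y$, any $n$ and $\sigma$ | not covered | $\Theta(\min\{1,\psi\})$ |
| $K$ from $(X,Y)$, as in Prop. 4.2 | $\tilde O(d^{-4/19})$ | $\Theta(\sigma^2/(nd))$ |
| $g$ in $L^2$, as in Prop. 4.2 | $\tilde O(d^{-4/19})$ | $\Theta((\sigma^2/(nd^2))^{2/3})$ |

In the range of Prop. 4.2, learning $K$ without the features therefore costs a factor of order $d/\sigma^2$ in the minimax error.

**Comparison with spectral estimators.** Call $\hat K$ *equivariant* if $\hat K(YO)=O^\top\hat K(Y)O$ for all orthogonal $O$. This includes the estimator of Wu et al. for every $\delta$.

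**Proposition 5.2.** *Assume (A.1)–(A.4), with a radial kernel and $\sigma^2=d$. For any sequence of equivariant estimators, $n\,d^{-2}\|\hat K-K\|_F^2\to\infty$ in probability as $n,d\to\infty$.*

For Estimate-K, the same quantity is bounded in probability.

## 6 Conclusion

A bounded number of eigenpairs suffices to learn the interaction matrix of the additive influence model at the minimax rate. Features improve this rate when the noise is small. Explicit constants, and optimal rates for $g$ with vector features, remain open.

## A Additional notes on problem definition

**Kernels.** Dividing positions by the bandwidth turns a Gaussian kernel into $\kappa_{(1,0)}$. Multiplying them by $\sqrt\alpha/c_0$ turns the IMQ kernel $(c_0^2+\|z-z'\|^2)^{-\alpha}$ into $\kappa_\beta$ with $\beta=(c_0^{-2\alpha},1/\alpha)$. Positions are always measured in these units. As in Wu et al., the latent dimension and kernel parameters are constants.

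**Distributions.** A near-uniform density on a fixed bounded support is bounded, and so is a centered Lipschitz function on a bounded domain. The normalization $\mathbb Eg^2=1$ is implicit in Wu et al., and some normalization is needed to separate the scales of $K$ and $g$. Their model thus satisfies (A.1)–(A.4) for some $\Lambda$.

Their learner for $g$ assumes a known feature distribution. If that distribution is near-uniform on an interval, the quantile transformation gives (A.5).

## B Estimation of $K$

### B.1 Background

**Lemma B.1** (Tu et al. 2016, Lemma 5.4). *For $U,V\in\mathbb R^{d\times r}$, with $\sigma_r(V)$ the $r$-th singular value of $V$,*

$$\min_{O\text{ orthogonal}}\|U-VO\|_F^2\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\sigma_r^2(V)}.$$

**Lemma B.2** (Koltchinskii and Lounici 2017, Theorem 9). *Let $w_t$ be i.i.d. centered vectors with covariance $\Sigma$, such that $\|\langle w_t,v\rangle\|_{\psi_2}\le C\|\langle w_t,v\rangle\|_{L^2}$ for all $v$. For $u\ge1$, put $R=(\operatorname{tr}\Sigma+u\|\Sigma\|_2)/n$. With probability at least $1-e^{-u}$,*

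$$\|\hat\Sigma-\Sigma\|_2\le C'\big(\sqrt{\|\Sigma\|_2R}+R\big).$$

**Radial kernels.** Let $\Phi_b(\rho)=\int_0^\rho(1+bs)^{-1}ds$. Then

$$f_\beta(\rho)=ae^{-\Phi_b(\rho)},\qquad f_\beta^{-1}(v)=\int_0^{\log(a/v)}e^{bs}\,ds.$$

The second formula defines $f_\beta^{-1}$ for all $v>0$. Both functions are jointly smooth in their argument and $\beta$, including at $b=0$. On $\mathcal B\times\mathcal I$ we have $c\le|\partial_vf_\beta^{-1}|\le C$. All kernel values of radial candidates lie in $\mathcal I$.

We also have $f_\beta(\rho)=a\,\mathbb Ee^{-V\rho}$, where $V$ is a Gamma variable with mean $1$ and variance $b$. Hence $\kappa_\beta$ has a strictly positive Fourier density, and

$$\iint\kappa_\beta\,d\pi\,d\pi>0\quad\text{for every nonzero finite signed measure }\pi.\tag{3}$$

For both families, $M\succeq0$ and $\|M\|_F\le\operatorname{tr}M\le\Lambda^2$.

Define $H=H_{b,b'}$ by $H(0)=H'(0)=0$ and $H''(\rho)=e^{b'\Phi_b(\rho)}(1+b\rho)^{-2}$. Differentiating $h=f_{\beta'}^{-1}\circ f_\beta$ twice gives

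$$h(\rho)=h(0)+q\rho+q(b'-b)H_{b,b'}(\rho),\qquad q=(a'/a)^{b'}\in[c,C].\tag{4}$$

### B.2 Proof for Prop. 4.1

Step 1 identifies a good event for the positions. Steps 2–4 analyze Complete deterministically on that event. Step 5 handles the sampling error. Let $D=[\|z_i-z_j\|^2]$.

**Step 1. Random positions are non-degenerate.**

**Lemma B.3.** *Let $F_\theta:\mathbb R^r\to\mathbb R$ be real analytic functions, jointly continuous in $(\theta,z)$, with $\theta$ in a compact set. Suppose the translates of each $F_\theta$ span a space of dimension at least $N$. With probability at least $1-Ce^{-cd}$, every matrix $[F_\theta(z_i-z_j)]/d$ has Frobenius distance at least $c$ from the matrices of rank less than $N$. Here the constants also depend on $N$ and the family.*

*Proof.* For points $p_1,p_1',\dots,p_N,p_N'$ in the ball of radius $\Lambda$, let $S_\theta$ be the least singular value of $[F_\theta(p_i-p_j')]$. The determinant is analytic on $\mathbb R^{2Nr}$ and not identically zero, so it vanishes only on a null set. Choose $\delta_\theta>0$ such that $\{S_\theta\le2\delta_\theta\}$ has Lebesgue measure at most $\Lambda^{-2N}/2$.

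Consider the fraction of index tuples in $[d]^{2N}$ whose positions satisfy $S_\theta>2\delta_\theta$. Its mean is at least $1/3$ for large $d$, and changing one position changes it by at most $2N/d$. By McDiarmid's inequality, it is at least $1/4$ with probability $1-Ce^{-cd}$.

For $\theta'$ near $\theta$ we have $\sup|S_{\theta'}-S_\theta|\le\delta_\theta$. A finite cover therefore gives $\delta>0$ such that, for every $\theta$, a quarter of the tuples have $S_\theta\ge\delta$.

If $\operatorname{rank}R<N$, then $S_\theta$ is at most the Frobenius norm of the corresponding submatrix of $E=[F_\theta(z_i-z_j)]-R$. Squaring and averaging over tuples gives $\delta^2/4\le N^2\|E\|_F^2/d^2$. ∎

**Lemma B.4.** *There is a constant $\gamma>0$ such that, with probability at least $1-Ce^{-cd}$:*

- *(G1) $\sigma_r^2(JZ)\ge\gamma d$;*
- *(G2) every $f_\beta(D)/d$ has Frobenius distance at least $\gamma$ from the matrices of rank at most $\Lambda$;*
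- *(G3) every $H_{b,b'}(D)/d$, for $b,b'\in[0,\Lambda]$, has Frobenius distance at least $\gamma$ from the matrices of rank at most $2r+2$.*

*Proof.* A slab of width $t$ has probability at most $Ct$, so $z_i$ has variance at least $c$ in every direction. Hoeffding's inequality gives (G1). By (3), distinct translates of a radial kernel are linearly independent, so Lemma B.3 gives (G2).

For (G3), consider the analytic function $F(z)=H_{b,b'}(\|z\|^2)=\frac12\|z\|^4+O(\|z\|^6)$. If its translates span a finite-dimensional space, that space contains all derivatives of $F$. With $\nabla^2$ the Laplacian, the functions

$$F,\quad\partial_kF,\quad\nabla^2F,\quad\partial_k\nabla^2F,\quad\nabla^2\nabla^2F\qquad(k\le r)$$

have lowest-order terms that are nonzero multiples of $\|z\|^4$, $\|z\|^2z^{(k)}$, $\|z\|^2$, $z^{(k)}$ and $1$. These $2r+3$ functions are therefore independent, and Lemma B.3 applies. ∎

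From now on we condition on positions satisfying (G1)–(G3).

**Step 2. The matrix determines its parameters.**

**Lemma B.5.** *Let $M'$ be a candidate of the true type, and let $\varepsilon=\|M'-M\|_F$. After an isometry of its positions that preserves $M'$,*

$$\|Z'-Z\|_F\le C\sqrt d\,\varepsilon,\qquad\max_i\|z_i'\|\le5\Lambda.$$

*In the radial case, also $\|\beta'-\beta\|\le C\varepsilon$. Moreover, there is a constant $\gamma_1>0$ such that every candidate of an earlier type has distance at least $\gamma_1$ from $M$.*

*Proof.* For the inner product, all claims follow from Lemma B.1 and $\sigma_r^2(Z)\ge\gamma d$.

In the radial case, let $D'$ be the squared distance matrix of $Z'$. Applying $f_{\beta'}^{-1}$ to $dM'$ and $dM$, and using (4), gives

$$\big\|D'-h(0)\mathbf 1\mathbf 1^\top-qD-q(b'-b)H_{b,b'}(D)\big\|_F\le Cd\varepsilon.$$

The first three terms sum to $p\mathbf 1^\top+\mathbf 1p^\top-2Z'Z'^\top+2qZZ^\top$ for some vector $p$. This matrix has rank at most $2r+2$, so (G3) yields $|b'-b|\le C\varepsilon$. Consequently,

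$$\|D'-h(0)\mathbf 1\mathbf 1^\top-qD\|_F\le Cd\varepsilon.\tag{5}$$

Let $G=-\frac12JDJ=JZZ^\top J$, and define $G'$ likewise. Centering (5) gives $\|G'-qG\|_F\le Cd\varepsilon$. This difference has rank at most $2r$, so $|\operatorname{tr}(G'-qG)|\le Cd\varepsilon$.

The average entry of $D$ is $2\operatorname{tr}G/d$, and similarly for $D'$. Averaging the entries in (5) thus gives $|h(0)|\le C\varepsilon$. Since $h(0)=f_{\beta'}^{-1}(a)-f_{\beta'}^{-1}(a')$, we get $|a-a'|\le C\varepsilon$ and then $|q-1|\le C\varepsilon$. Hence $\|G'-G\|_F\le Cd\varepsilon$. Now apply Lemma B.1 to $JZ'$ and $JZ$, and align the centroids.

It remains to treat earlier types. Inner product candidates are far from a radial $M$ by (G2). A radial candidate of smaller dimension becomes one of the true type when padded with zeros. After any isometry it has $\operatorname{rank}(JZ')<r$, so $\|Z'-Z\|_F\ge\sqrt{\gamma d}$. The bound just proved gives $\varepsilon\ge c$. ∎

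**Lemma B.6.** *For the true type and every matrix $A$,*

$$\|\mathrm{Round}(A)-M\|_F\le C_1(\|A-M\|_F+1/n).$$

*Proof.* Put $\delta=\|A-M\|_F+1/n$. Symmetrizing and clipping do not increase the error. In the radial case, take a net point $\beta'$ within $1/n$ of $\beta$. Then $\|\tilde D-D\|_F\le Cd\delta$.

The matrix $G$ is feasible in the low-rank approximation step, so that step at most doubles the distance to $G$. By Lemma B.1, $\|Z'-JZO\|_F\le C\sqrt d\,\delta$ for some orthogonal $O$. The rows of $JZO$ lie in the ball of radius $2\Lambda$, so projecting the rows of $Z'$ preserves this bound.

By smoothness of the kernel, this candidate is within $C\delta$ of $M$. The returned candidate is at least as close to $A$, so it is also within $C\delta$ of $M$. For the inner product, use the same argument with $ZZ^\top$ and $Z$ in place of $G$ and $JZ$. ∎

**Step 3. Errors cannot hide in the missing block.**

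**Lemma B.7.** *There is a constant $C_2$ with the following property. For every $\eta>0$ there is $\lambda_0=\lambda_0(\eta,\Lambda)>0$ such that, if $Q$ is an orthogonal projection with $\|QMQ\|_2\le\lambda_0$, then every candidate $M'$ of the true type satisfies*

$$\|Q(M'-M)Q\|_F\le\eta\|M'-M\|_F+C_2\|M'-M\|_F^2.$$

*Proof.* Let $\varepsilon=\|M'-M\|_F$. Align the positions as in Lemma B.5 and put $U=Z'-Z$, with rows $U_i$. Then $\|U\|_F^2\le Cd\varepsilon^2$.

For the inner product, $d(M'-M)=ZU^\top+UZ^\top+UU^\top$ and $\|QZ\|_2^2\le\lambda_0d$. The claim follows.

For radial kernels, let $\|\phi\|_{BL}$ be the sum of the supremum norm and Lipschitz constant of $\phi$ on the ball of radius $\Lambda$. We first show that, for any $\eta'>0$, a sufficiently small $\lambda_0$ ensures

$$\|Q(\phi(z_j))_{j\le d}\|\le\eta'\sqrt d\,\|\phi\|_{BL}\quad\text{for all }\phi.\tag{6}$$

A unit vector $v$ in the range of $Q$ defines a signed measure $\pi=d^{-1/2}\sum_jv_j\delta_{z_j}$. Its total variation is at most $1$, and $\iint\kappa_\beta\,d\pi\,d\pi=v^\top Mv\le\lambda_0$.

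If no $\lambda_0$ sufficed, there would be such measures $\pi_k$, parameters $\beta_k$ and functions with $\|\phi_k\|_{BL}\le1$ for which

$$\iint\kappa_{\beta_k}d\pi_k\,d\pi_k\to0,\qquad\int\phi_k\,d\pi_k>\eta'.$$

Along a subsequence, $r$ is constant, $\beta_k\to\beta$, $\pi_k\to\pi$ weakly, and $\phi_k\to\phi$ uniformly by Arzelà–Ascoli. Then $\iint\kappa_\beta\,d\pi\,d\pi=0$ and $\int\phi\,d\pi\ge\eta'$. This contradicts (3) and proves (6).

Now write $d(M'-M)=E_1+E_2+E_2^\top+E_3$, where

$$(E_1)_{ij}=(\kappa_{\beta'}-\kappa_\beta)(z_i,z_j),\qquad(E_2)_{ij}=\kappa_{\beta'}(z_i',z_j)-\kappa_{\beta'}(z_i,z_j).$$

The remainder is a mixed second difference, so $|(E_3)_{ij}|\le C\|U_i\|\|U_j\|$ and $\|E_3\|_F\le C_2d\varepsilon^2$.

Row $i$ of $E_1$ evaluates a function with $\|\phi\|_{BL}\le C\|\beta'-\beta\|\le C\varepsilon$ at the points $z_j$. Row $i$ of $E_2$ evaluates one with $\|\phi\|_{BL}\le C\|U_i\|$. Applying (6) to each row gives $\|E_1Q\|_F+2\|E_2Q\|_F\le C\eta'd\varepsilon$. Take $\eta'=\eta/C$. ∎

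**Step 4. Completion is stable.**

**Lemma B.8.** *There is a constant $\lambda_0>0$ such that, whenever $\|QMQ\|_2\le\lambda_0$ for $Q=I-P$, every matrix $B$ satisfies*

$$\|\mathrm{Complete}(P,B)-M\|_F\le C\delta,\qquad\delta=\|B-MP\|_F+1/n.$$

*If $\delta\le c$, the selected type is correct.*

*Proof.* Candidates have bounded norm, so we may assume that $\delta$ is below any prescribed constant. Take $\eta=1/(4C_1)$ in Lemma B.7, and put $\varepsilon_*=1/(4C_1C_2)$.

Since $MP+PMQ=M-QMQ$, the matrix $A=B+B^\top Q$ satisfies

$$\|A-(M-QMQ)\|_F+1/n\le2\delta.$$

Also $\|QMQ\|_F^2\le\lambda_0\operatorname{tr}M\le\lambda_0\Lambda^2$. Thus $\|A-M\|_F+1/n\le2\delta+\Lambda\sqrt{\lambda_0}$.

For small enough $\delta$ and $\lambda_0$, the true type passes the test by Lemma B.6, and all earlier types fail it by Lemma B.5. Writing $\varepsilon_k=\|M_k-M\|_F$, we also have $\varepsilon_1\le\varepsilon_*$.

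If $k\ge1$ and $\varepsilon_k\le\varepsilon_*$, Lemmas B.6 and B.7 give

$$\varepsilon_{k+1}\le C_1(2\delta+\eta\varepsilon_k+C_2\varepsilon_k^2)\le2C_1\delta+\varepsilon_k/2\le\varepsilon_*.$$

Hence $\varepsilon_{k_*}\le4C_1\delta+\varepsilon_*/n$. ∎

**Step 5. From samples to completion.** Set $\lambda=\lambda_0/2$ and $\bar\psi=\psi+u/n$. By adjusting the term $Ce^{-cd}$, we may assume that $d\ge C$ and $u\le d$. Since the loss is bounded, we may also assume that $\bar\psi$ is below a small constant.

By Hoeffding's lemma, $w_t$ satisfies the hypothesis of Lemma B.2 with $\Sigma=M^2+\tau^2I$. We have $\|\Sigma\|_2\le C(1+\tau^2)$, $\operatorname{tr}\Sigma\le C(1+d\tau^2)$ and $n\psi=1+d\tau^2+d\tau^4$. Thus, with probability at least $1-e^{-u}$,

$$\Delta:=\|\hat\Sigma-\Sigma\|_2\le C\sqrt{\bar\psi}\le\lambda^2/8.$$

Taking traces gives

$$|\nu_k-\tau^2|\le\Delta+C\|\hat M_k-M\|_F/d.\tag{7}$$

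In particular, $|\nu_0-\tau^2|\le\lambda^2/4$ and $\|\hat\Sigma-\nu_0I-M^2\|_2\le3\lambda^2/8$. By Weyl's inequality, each retained eigenvalue corresponds to an eigenvalue of $M^2$ of size at least $5\lambda^2/8$. By the definition of $P$, $\|QM^2Q\|_2\le11\lambda^2/8$. Therefore

$$\operatorname{rank}P\le C,\qquad\|QMQ\|_2\le\lambda_0.\tag{8}$$

For each retained $j$, put $m_j=(\hat\lambda_j-\tau^2)^{1/2}\ge\lambda/2$. Because $M\succeq0$, the identity

$$(M-m_jI)v_j=(M+m_jI)^{-1}(\Sigma-\hat\Sigma)v_j$$

gives $\|Mv_j-m_jv_j\|\le2\Delta/\lambda$. No eigengap is needed. Also, $|\sqrt{(\hat\lambda_j-\nu)_+}-m_j|\le2|\nu-\tau^2|/\lambda$. Summing over the boundedly many retained indices yields

$$\|B(\nu)-MP\|_F\le C(\Delta+|\nu-\tau^2|).$$

Lemma B.8 and (7) now give

$$\|\hat M_{k+1}-M\|_F\le C(\Delta+1/n)+(C/d)\|\hat M_k-M\|_F.$$

For large $d$ the last coefficient is at most $1/2$. Hence $\|\hat M_{k_*}-M\|_F\le C(\Delta+1/n)\le C\sqrt{\bar\psi}$, which proves Prop. 4.1. ∎

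## C Estimating $g(\cdot)$ with non-parametric methods

### C.1 The Link algorithm

Let $L=\lceil2\log_2n\rceil$. From the batch, take disjoint groups of sizes $n_j=\lfloor n'/(2j^2)\rfloor$ for $j\le L$. Put $\ell_j=\lceil c_1\ell/j^2\rceil$, for a small constant $c_1$. Let $\mathcal F_j$ be an orthonormal basis of the mean-zero step functions on $\ell_j$ equal bins.

Start from $g_{L+1}=0$. For $j=L,\dots,1$, use group $j$ to compute

$$g_j=\sum_{\phi\in\mathcal F_j}\Big[\langle g_{j+1},\phi\rangle+\frac{\sum_t\langle w_t-\tilde Mg_{j+1}(x_t),\tilde M\phi(x_t)\rangle}{n_j\|\tilde M\|_F^2}\Big]\phi.$$

Clip $g_1$ to $[-2\Lambda,2\Lambda]$ and subtract its mean to obtain $\bar g$. Return $\bar g/\|\bar g\|$ if $\|\bar g\|\ge1/4$, and the function $\sqrt3(2x-1)$ otherwise. The output has mean zero and norm one, and is bounded by $16\Lambda$.

For mean-zero functions $h,\phi$ and any matrix $W$, independence of the features gives

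$$\operatorname{Var}\big(h(x_t)^\top W\phi(x_t)\big)\le\|W\|_F^2\big(\mathbb E[h^2\phi^2]+2\|h\|^2\|\phi\|^2\big).\tag{9}$$

Indeed, the summand indexed by $(i,j)$ is uncorrelated with every other summand except the one indexed by $(j,i)$.

**Lemma C.1.** *Let $n\ge C$ and $1\le\ell\le n$. Let $\tilde M$ be fixed, with $\varepsilon=\|\tilde M-M\|_F\le\gamma/3$. Then*

$$\mathbb E\|\mathrm{Link}(\tilde M,\ell)-g\|^2\le C\big(\ell^{-2}+\ell(\tau^2+\varepsilon^2)/n\big).$$

*Proof.* By (G1) or (G2), $\|M\|_F\ge\gamma$. Thus $\theta=\langle M,\tilde M\rangle/\|\tilde M\|_F^2$ lies in $[1/2,3/2]$, and $\|M-\theta\tilde M\|_F\le\varepsilon$.

Given $g_{j+1}$, the mean of $g_j$ is the projection of $\theta g$ onto the span of $\mathcal F_j$. Its squared distance from $\theta g$ is at most $C/\ell_j^2$. The residual $w_t-\tilde Mg_{j+1}(x_t)$ equals

$$(M-\theta\tilde M)g(x_t)+\tilde M(\theta g-g_{j+1})(x_t)+\tau\zeta_t.$$

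Apply (9) to the contributions of the first two terms, and use $\sum_{\phi\in\mathcal F_j}\phi^2\equiv\ell_j-1$. The noise term $\langle\tau\zeta_t,\tilde M\phi(x_t)\rangle$ has variance $\tau^2\|\tilde M\|_F^2$. For $V_j=\mathbb E\|g_j-\theta g\|^2$ we obtain

$$V_j\le\frac C{\ell_j^2}+C\frac{\ell_j-1}{n_j}(\tau^2+\varepsilon^2+V_{j+1}).$$

Since $(\ell_j-1)/n_j\le Cc_1\ell/n$, a small $c_1$ gives

$$V_j\le Cj^4\ell^{-2}+C\ell(\tau^2+\varepsilon^2)/n+V_{j+1}/2.$$

The series $\sum_jj^42^{-j}$ converges and $2^{-L}\le\ell^{-2}$, so $V_1$ obeys the claimed bound.

Clipping and centering do not increase the distance to $\theta g$. Normalizing gives error at most $2\|\bar g-\theta g\|/\theta$. If instead $\|\bar g\|<1/4$, the output error is at most $2\le8\|\bar g-\theta g\|$. ∎

### C.2 Proof for Prop. 4.2

Condition on (G1)–(G3) and, at each step, on the earlier batches. We allow failure probability $1/50$ for the positions and for each of the four steps. Expectation bounds are converted by Markov's inequality.

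*Step 1.* The proof of Prop. 4.1 gives (8) and $\|\tilde M-M\|_F^2\le C/n$.

*Step 2.* Lemma C.1 gives $\delta^2:=\|\tilde g-g\|^2\le C(1/n+\tau^2/\sqrt n)$.

*Step 3.* Both $g$ and $\tilde g$ are centered and have norm one. Hence (2) satisfies

$$\mathbb EB=\langle g,\tilde g\rangle MP=(1-\delta^2/2)MP.$$

The residual in (2) is $(M-\tilde M)g(x_t)+\tilde M(g-\tilde g)(x_t)+\tau\zeta_t$. Multiply its $i$-th coordinate by $v^\top\tilde g(x_t)$, for $v$ in an orthonormal basis of the range of $P$. The noise term has variance $\tau^2$. Bound the other two by (9), using that $\tilde g$ is bounded. Summing over $i$ and the boundedly many $v$ gives

$$\mathbb E\|B-MP\|_F^2\le C\Big(\delta^4+\frac{1/n+\delta^2+d\tau^2}{n}\Big)\le C\frac{d\tau^2}{n}.$$

The last inequality uses $\tau^2\le\Lambda$ and $d\tau^2\ge1/n$. Lemma B.8 yields $\|\hat M-M\|_F^2\le Cd\tau^2/n=C\sigma^2/(nd)$.

*Step 4.* This squared error is at most $C/n$. It is also at most $C\tau^2$, because $n\ge d$. Since $\tau^2\ge n^{-2}$, the chosen $\ell$ is at most $n$. Lemma C.1 gives $\|\hat g-g\|^2\le C(\tau^2/n)^{2/3}$. ∎

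## D Additional proofs and calculations

### D.1 Proof of Proposition 5.1

We use Assouad's argument in the following form. Let $\omega$ consist of $N$ independent fair bits. Suppose that flipping one bit changes the data law by at most $1/50$ in Kullback–Leibler (KL) divergence. By Pinsker's inequality, any decoder errs on each bit with probability at least $0.45$. It therefore errs on at least $N/4$ bits with probability at least $4/15$.

**Part 2.** Let $I_0$ and $I_1$ index the entities whose first coordinates lie in $[0,1/4]$ and $[3/4,1]$, respectively. With probability $1-Ce^{-cd}$, both sets have at least $d/8$ elements.

Let $h=1/(8q)$ for an integer $q\ge1$, and divide $[0,1/4]$ into intervals of length $2h$. For $i\in I_0$, let $\omega_i$ record which half of its interval contains the first coordinate of $z_i$. Reveal everything else about the positions. The bits remain independent and fair, and flipping one moves a position by $h$.

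Between these two regions, every admissible kernel has a first-coordinate derivative of constant sign and magnitude at least $c$. Thus row $i$ of $K$, restricted to $I_1$, takes two values at squared distance at least $cdh^2$, according to $\omega_i$. Decode each bit by the nearer value. If a quarter of the bits are wrong, the loss is at least $ch^2$.

Flipping a bit changes one row and one column, so $\|M-M'\|_F^2\le Ch^2/d$. The KL divergence between the laws of $(X,Y)$ is

$$\frac{n\|M-M'\|_F^2}{2\tau^2}\le\frac{Cnh^2}{d\tau^2}.$$

Choose $h^2$ to be a small constant multiple of $\min\{1,d\tau^2/n\}$. This proves Part 2, which is trivial when $\sigma=0$.

**Part 1.** It suffices to treat each term of $\psi$ separately. Part 2 handles $d\tau^2/n$.

*The term $d\tau^4/n$.* We may assume that $\tau$ exceeds a large constant, since otherwise Part 2 suffices. We use a moment expansion, as in Bandeira, Niles-Weed and Rigollet (2020).

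Let $L_M$ be the density of $w_t$ relative to $N(0,\tau^2I)$, and let $\mathbb E_0$ denote expectation under this Gaussian. Jensen's inequality gives $L_M\ge\exp(-\|M\|_F^2/(2\tau^2))\ge c$. For independent signal vectors $s,s'$, we have $\mathbb E_0L_ML_{M'}=\mathbb E\exp(\langle Ms,M's'\rangle/\tau^2)$. Expanding, and using $\mathbb Es=0$, gives

$$\mathbb E_0(L_M-L_{M'})^2=\sum_{k\ge2}\frac{\|\mathbb E(Ms)^{\otimes k}-\mathbb E(M's)^{\otimes k}\|^2}{k!\,\tau^{2k}}.$$

Sub-Gaussian moment bounds for each coordinate and Minkowski's inequality give $(\mathbb E\|Ms\|^p)^{1/p}\le C\sqrt p$ for $p\ge2$, and likewise for $M'$. By telescoping and Cauchy–Schwarz, the $k$-th numerator is at most $k^2(Ck)^{k-1}\|M-M'\|_F^2$. For large $\tau$, the series is therefore at most $C\|M-M'\|_F^2/\tau^4$.

Since $L_M\ge c$, the same bound holds for the $\chi^2$ divergence of one round, and hence for its KL divergence. Repeat Part 2 with $h^2$ a small constant multiple of $\min\{1,d\tau^4/n\}$.

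*The term $1/n$.* Take the inner product kernel with $r=1$, and $g(x)=\sqrt3(2x-1)$. Let $z_i=e^{\vartheta/2}z_i^0$ with $z_i^0$ uniform on $[1,2]$, and reveal $z^0$. Then

$$w_t=e^\vartheta T_t\,z^0/\sqrt d+\tau\zeta_t,\qquad T_t=d^{-1/2}\sum_iz_i^0s_{t,i}.$$

We bound the Fisher information about $\vartheta$ in $e^\vartheta T_t$. Form $m=\lfloor d/5\rfloor$ disjoint sums $V_k$, each of five terms $z_i^0s_{t,i}$. The density $p_k$ of $V_k$ is symmetric and unimodal, with derivative bounded by $C$. At distance $v\le1$ from an endpoint of its support, it equals $c_kv^4$ with $c_k\asymp1$. Elsewhere on the support it is therefore at least $c$. Thus the centered score $\varphi_k=p_k'/p_k$ satisfies $\mathbb E\varphi_k(V_k)^4\le C$.

Integration by parts, as in Stam (1959), shows that the score of $T_t$ is

$$\varphi(T_t)=\mathbb E\Big[\frac{\sqrt d}m\sum_k\varphi_k(V_k)\,\Big|\,T_t\Big].$$

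Independence and Jensen's inequality give $\mathbb E\varphi(T_t)^4\le C$. Since also $\mathbb ET_t^4\le C$, the Fisher information $\mathbb E(1+T_t\varphi(T_t))^2$ is at most $C$. The squared Hellinger distance between $T_t$ and $e^\vartheta T_t$ is then at most $C\vartheta^2$.

For $\vartheta=0$ and $\vartheta=c/\sqrt n$, the two laws of $Y$ are thus within $1/10$ in total variation. The two matrices $M$ are at distance at least $c/\sqrt n$. Le Cam's two-point argument completes Part 1.

**Part 3.** Divide $[0,1/2]$ into $\ell$ equal intervals. On the $j$-th, set $g_\omega(x)=\pm\ell^{-1}\sin(4\pi\ell x)$, with the sign given by $\omega_j$. On $[1/2,1]$, set $g_\omega(x)=\sqrt{4-\ell^{-2}}\sin(4\pi x)$. These functions satisfy (A.3) and (A.5), as $8\pi<\Lambda$.

Flipping a bit changes $g_\omega$ by $\ell^{-3}$ in squared norm. Given $K$, the KL divergence is $n\|M\|_F^2\ell^{-3}/(2\tau^2)$. Take $\ell=\lceil C(n/\tau^2)^{1/3}\rceil$ and decode each sign on its own interval. A quarter of the signs being wrong forces squared error at least $c\ell^{-2}$. ∎

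### D.2 Proof of Proposition 5.2

Fix an integer $m$ and a small $\alpha>0$. Let $(\mu_j,u_j)$ be the eigenpairs of $M$, in decreasing order. By Lemma B.3 and (3), $\sum_{j\ge m}\mu_j^2$ is bounded below with probability tending to one. Since $\operatorname{tr}M\le\Lambda^2$, this gives $\mu_m\ge c_m>0$. Condition on such positions.

Let $\mathcal T$ index the last $\lfloor d/2\rfloor$ eigenvalues. For large $d$, they are at most $2\Lambda^2/d\le\mu_m/2$. Put $N=m|\mathcal T|$ and $h^2=\alpha/(nd)$. For $\omega\in\{\pm1\}^N$, define

$$\Omega_\omega=h\sum_{k\le m}\sum_{j\in\mathcal T}\frac{\omega_{kj}}{\mu_k}(u_ju_k^\top-u_ku_j^\top),\qquad O_\omega=\exp(\Omega_\omega),$$

where $\exp$ is the matrix exponential. Each $O_\omega$ is orthogonal. Since $\|\Omega_\omega\|_F^2=O(1/n)=o(h\sqrt N)$, second-order terms are negligible at scale $h\sqrt N$.

First, $\|\Omega_\omega M\|_F^2\le2Nh^2$, so $\|O_\omega M-M\|_F^2\le4Nh^2$ for large $n$. The noise is rotation invariant and $\tau^2=1/d$. Conditioning on the signals shows that the law of $(O_\omega w_t)_{t\le n}$ has KL divergence at most $2\alpha N$ from that of $(w_t)_{t\le n}$.

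Second, the $(j,k)$ entry of $\Omega_\omega M-M\Omega_\omega$ in the eigenbasis is $h\omega_{kj}(1-\mu_j/\mu_k)$. The Varshamov–Gilbert bound supplies at least $e^{N/12}$ sign patterns at pairwise Hamming distance at least $N/8$. For these patterns, the matrices $O_\omega MO_\omega^\top$ are $h\sqrt N/3$-separated when $n$ is large.

By Fano's inequality, an estimator given the rotated data misses $O_\omega MO_\omega^\top$ by at least $h\sqrt N/6$ with average probability at least $1-24\alpha-o(1)$. For an equivariant estimator, this error has the same law as its original error, for every $\omega$. Hence

$$\Pr\big[n\|\hat M-M\|_F^2\ge\alpha m/100\big]\ge1-24\alpha-o(1).$$

Taking $\alpha$ small and then $m$ large proves the claim. ∎
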